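\documentclass[12pt, a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=2.0cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
\textbf{On a pathwise proof of the limit theorem for estimators of a cusp location\\ in the ``signal plus white noise'' model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} We give a short proof of the theorem of Kordzakhia, Kutoyants, Novikov and Hin on maximum likelihood and Bayesian estimators for cusp-type signals observed in small white noise. It yields the limit distributions, the convergence of all moments and the local minimax bound for every Hurst parameter $H\in(0,1)$. The observations are coupled so that the same fractional Brownian motion enters the log-likelihood at every noise level. A single random radius then controls both estimators, and the result follows by dominated convergence. The only theorem on stochastic processes that we quote is Kolmogorov's continuity criterion.

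\bigskip

\textbf{1. Introduction and main results.} Maximum likelihood estimators (MLE) and Bayesian estimators (BE) in irregular models are usually studied by the method of Ibragimov and Khasminskii \cite{IK}. When the irregularity is a cusp, the limits are functionals of fractional Brownian motion (fBm). For i.i.d.\ observations this goes back to Prakasa Rao \cite{Rao}. For signals in white noise, jumps were treated in \cite{IK75}, symmetric bounded cusps by Chernoyarov, Dachian and Kutoyants \cite{CDK}, and asymmetric, possibly unbounded, cusps by Kordzakhia, Kutoyants, Novikov and Hin \cite{KKNH}. Other models are surveyed in \cite{DKKN}. Our aim is a direct proof of the main result of \cite{KKNH}, its Theorem 2.

Throughout, $W^H$ is a standard two-sided fBm, that is, a continuous centred Gaussian process on $\R$ with $W^H_0=0$ and $\E|W^H_u-W^H_s|^2=|u-s|^{2H}$. Put
\[
Z(u):=\exp\Big\{W^H_u-\frac{|u|^{2H}}{2}\Big\},\qquad
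\xi_H:=\arg\max_{u\in\R}Z(u),\qquad
\zeta_H:=\frac{\int_\R uZ(u)\,du}{\int_\R Z(u)\,du}.
\]

The observed process $X^T=(X_t,\ 0\le t\le T)$ satisfies
\begin{equation}
dX_t=S(t,\theta)\,dt+\eps\,dw_t,\quad X_0=0,\qquad \theta\in\Theta=(\theta_1,\theta_2),\quad 0<\theta_1<\theta_2<T, \label{model}
\end{equation}
where $w$ is a standard Brownian motion and
\begin{equation}
S(t,\theta)=q_\alpha(t-\theta)+h(t,\theta),\qquad
q_\alpha(x)=\big(aI\{x>0\}+bI\{x<0\}\big)|x|^\alpha,\quad |\alpha|<\tfrac12. \label{signal}
\end{equation}
The function $h$ is continuously differentiable on $[0,T]\times[\theta_1,\theta_2]$. The real numbers $a,b$ are arbitrary, provided that $q_\alpha$ is not a.e.\ constant.\footnote{In \cite{KKNH} one has $a,b>0$. The proviso then removes only the case $\alpha=0$, $a=b$, where $\Gamma_\alpha=0$ and the normalisation $\varphi_\eps$ is undefined.} Set
\[
H:=\alpha+\tfrac12,\qquad
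\Gamma_\alpha^2:=\int_\R\big(q_\alpha(y-1)-q_\alpha(y)\big)^2dy,\qquad
\varphi_\eps:=(\eps/\Gamma_\alpha)^{1/H}.
\]
For the likelihood
\[
L(\theta,X^T)=\exp\Big\{\frac1{\eps^2}\int_0^TS(t,\theta)\,dX_t-\frac1{2\eps^2}\int_0^TS^2(t,\theta)\,dt\Big\}
\]
we take the version which is continuous in $\theta$. The MLE $\hat\theta_\eps$ is any measurable maximiser of $L$ on $[\theta_1,\theta_2]$. The BE for quadratic loss is
\[
\tilde\theta_\eps=\frac{\int_\Theta vL(v,X^T)p(v)\,dv}{\int_\Theta L(v,X^T)p(v)\,dv},
\]
where the prior density $p$ is positive and continuous on $\Theta$, and may be unbounded. A constant $p$ gives the Pitman-type estimator.

\textbf{Theorem 1.} \textit{Assume (\ref{model}) and (\ref{signal}). For all $\theta\in\Theta$ and $m>0$, as $\eps\to0$,}
\begin{align}
\frac{\hat\theta_\eps-\theta}{\varphi_\eps}&\overset{d}{\longrightarrow}\xi_H, &
\E_\theta\Big|\frac{\hat\theta_\eps-\theta}{\varphi_\eps}\Big|^m&\longrightarrow\E|\xi_H|^m<\infty, \label{mle}\\
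\frac{\tilde\theta_\eps-\theta}{\varphi_\eps}&\overset{d}{\longrightarrow}\zeta_H, &
\E_\theta\Big|\frac{\tilde\theta_\eps-\theta}{\varphi_\eps}\Big|^m&\longrightarrow\E|\zeta_H|^m<\infty. \label{be}
\end{align}
\textit{For all estimators $\theta_\eps=\theta_\eps(X^T)$, all $\theta_0\in\Theta$ and all $\delta>0$,}
\begin{equation}
\liminf_{\eps\to0}\ \sup_{\theta\in\Theta,\,|\theta-\theta_0|\le\delta}\E_\theta\Big(\frac{\theta_\eps-\theta}{\varphi_\eps}\Big)^2\ge\E\zeta_H^2. \label{lb}
\end{equation}

Taking $m=2$ and letting $\delta\to0$ gives Theorem 2 of \cite{KKNH}.

The proofs in \cite{CDK} and \cite{KKNH} check three properties of the normalised likelihood ratio: convergence of its finite-dimensional distributions, exponential decay of the mean of its square root, and a moment bound for the increments of one of its roots. They then apply Theorems 1.10.1 and 1.10.2 of \cite{IK}. Most of the work lies in those theorems, which rest on a large deviation bound for the supremum of the likelihood ratio, on tightness in a space of functions on the whole line, and on a lower-tail estimate for the denominator of the BE.

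None of these steps is needed below. We write the log-likelihood ratio exactly as a fixed fBm, minus a drift of order $|u|^{2H}$, plus a small remainder. The fBm and the remainder grow more slowly than the drift. This gives one pathwise inequality, (\ref{key}), which serves for both estimators and all their moments. Section 2 contains the facts on fBm that we use, and Theorem 1 is proved in Section 3.

\medskip

\textbf{2. Properties of fBm $W^H$, $H\in(0,1)$.}

Let $\|\cdot\|$ be the norm of $L^2(\R)$, and let $\mathcal M$ be the class of random variables with finite moments of all orders. We use the Gaussian case of Theorem 2.1 in Chapter I of \cite{RY}.

\textbf{Kolmogorov's criterion.} \textit{Let $G$ be a centred Gaussian process on a compact interval with $\E|G_x-G_y|^2\le C|x-y|^{2\gamma}$, where $0<\gamma\le1$. Then $G$ has a continuous version, and its H\"older constant $\sup_{x\ne y}|G_x-G_y|/|x-y|^{\gamma'}$ belongs to $\mathcal M$ for every $\gamma'\in(0,\gamma)$.}

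The function $q_\alpha$ is smooth away from $0$. At $0$ it is unbounded if $\alpha<0$, has a jump if $\alpha=0$, and has an unbounded derivative if $\alpha>0$. Hence
\begin{equation}
\text{in no neighbourhood of $0$ is $q_\alpha$ a.e.\ equal to a $C^1$ function.} \label{sing}
\end{equation}
In particular $\Gamma_\alpha>0$. Also $\Gamma_\alpha<\infty$, because $q_\alpha^2$ is locally integrable and $q_\alpha(y-1)-q_\alpha(y)=O(|y|^{\alpha-1})$ at infinity. Put
\[
g_u(y):=\Gamma_\alpha^{-1}\big(q_\alpha(y-u)-q_\alpha(y)\big).
\]
For $u>s$ the substitution $y=s+(u-s)z$ gives $\|g_u-g_s\|=|u-s|^H$. So, for a standard two-sided Brownian motion $W$, the continuous version of
\begin{equation}
W^H_u:=\int_\R g_u(y)\,dW_y,\qquad u\in\R, \label{rep}
\end{equation}
is a standard fBm. We fix this $W$ and this $W^H$, and also a number $\beta$ such that
\[
H<\beta<\min(1,2H).
\]

\textbf{Proposition 1.} \textit{There is $K\in\mathcal M$ such that}
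\begin{equation}
|W^H_u|\le K(1+|u|^\beta),\qquad u\in\R. \label{growth}
\end{equation}
\textit{Almost surely, $\zeta_H$ is well defined and $Z$ has exactly one maximiser.}

\textbf{Proof.} Inequality (\ref{growth}) holds with
\[
K:=\sum_{j\ge0}2^{-(j-1)\beta}\max_{|u|\le2^j}|W^H_u|.
\]
By self-similarity the $j$-th maximum has the law of $2^{jH}\max_{|u|\le1}|W^H_u|$, and the last maximum is in $\mathcal M$ by Kolmogorov's criterion. Since $\beta>H$, Minkowski's inequality gives $K\in\mathcal M$. Since $\beta<2H$, the integrals defining $\zeta_H$ converge and $Z$ attains its maximum.

For uniqueness, let $B(u,s):=\E W^H_uW^H_s$. Fix $s\ne0$ and put $f(u):=B(u,s)/|s|^{2H}$. The Gaussian process $V_u:=\log Z(u)-f(u)W^H_s$ is independent of $W^H_s$. The function
\[
F(\lambda):=\sup_{u\in\R}\big(V_u+\lambda f(u)\big)
\]
is convex, and it is finite by (\ref{growth}) and the bound $|f(u)|\le|u/s|^H$. It is therefore differentiable outside a countable set and, by independence, a.s.\ differentiable at $W^H_s$. If $u$ maximises $Z$, then the line $\lambda\mapsto V_u+\lambda f(u)$ supports $F$ at $W^H_s$, so $f(u)=F'(W^H_s)$. Thus a.s.\ any two maximisers $u,v$ satisfy $B(u,s)=B(v,s)$ for all rational $s\neq0$, and then for all $s$ by continuity. Taking $s=u$ and $s=v$ and subtracting, we get $|u-v|^{2H}=0$. \hfill$\square$

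\textbf{Remark 1.} The facts in this section are known, and are proved here for completeness. Representation (\ref{rep}) is Theorem 1 of \cite{KKNH}, with earlier special cases in \cite{MVN} and \cite{Pflug}. The uniqueness of $\xi_H$ goes back to Pflug \cite{Pflug}. The conditioning and convexity argument is a variant of the one in Kim and Pollard \cite[Lemma 2.6]{KP}. For the link between uniqueness and differentiability of the maximum see also Pimentel \cite{Pim}.

\medskip

\textbf{3. Coupling in the ``signal plus white noise'' model.}

Fix $\theta\in\Theta$ and let $J:=[\theta_1-\theta,\theta_2-\theta]$. We compare the increment of the signal with that of a pure cusp on the whole line. For $x\in J$ and $t\in\R$ set
\[
D_x(t):=\Gamma_\alpha^{-1}\big(S(t,\theta+x)-S(t,\theta)\big)I\{0\le t\le T\},\qquad
r_x(t):=D_x(t)-g_x(t-\theta).
\]
Let $k(x):=\|D_x\|^2/|x|^{2H}$ for $x\ne0$, and $k(0):=1$.

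\textbf{Proposition 2.} \textit{We have $\|r_x-r_y\|\le C|x-y|$ for $x,y\in J$. The function $k$ is continuous and strictly positive on $J$.}

\textbf{Proof.} For $t\in[0,T]$ we have $\Gamma_\alpha r_x(t)=h(t,\theta+x)-h(t,\theta)$. For other $t$ we have $\Gamma_\alpha r_x(t)=q_\alpha(t-\theta)-q_\alpha(t-\theta-x)$, and $|t-\theta-x|\ge\min(\theta_1,T-\theta_2)>0$. In both cases
\[
|\partial_xr_x(t)|\le C(1+|t|)^{\alpha-1}.
\]
The right side is in $L^2(\R)$, which proves the first claim.

It follows that $x\mapsto D_x$ is $H$-H\"older continuous in $L^2(\R)$. Since $r_0=0$, we also have $\big|\|D_x\|-|x|^H\big|\le C|x|$. As $H<1$, the function $k$ is continuous on $J$, including at $0$. Finally, if $k(x)=0$, then $x\ne0$ and
\[
q_\alpha(t-\theta)=q_\alpha(t-\theta-x)+h(t,\theta+x)-h(t,\theta)\quad\text{for a.e. }t\in[0,T].
\]
The right side is $C^1$ near $t=\theta$, which contradicts (\ref{sing}). \hfill$\square$

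By Kolmogorov's criterion, the H\"older continuity of $D_x$ also provides the continuous version of $L$ used in Section 1.

We now build the observations for all $\eps$ from the single process $W$. Write $\varphi=\varphi_\eps$ and drive (\ref{model}) by the standard two-sided Brownian motion
\[
w^\eps_t:=\varphi^{1/2}\big(W_{(t-\theta)/\varphi}-W_{-\theta/\varphi}\big),\qquad t\in\R.
\]
This choice does not affect the law of $X^T$. Because $g_{\varphi u}(\varphi y)=\varphi^\alpha g_u(y)$, we have
\[
\int_\R g_{\varphi u}(t-\theta)\,dw^\eps_t=\varphi^HW^H_u.
\]
Put $N_\eps(x):=\int_\R r_x(t)\,dw^\eps_t$ for $x\in J$. By Proposition 2 and Kolmogorov's criterion with $\gamma=1$, this process has a continuous version whose H\"older constant $K_\eps$ of order $\beta$ belongs to $\mathcal M$. The law of $K_\eps$ does not depend on $\eps$.

Consider the normalised likelihood ratio
\[
Z_\eps(u):=\frac{L(\theta+\varphi u,X^T)}{L(\theta,X^T)},\qquad u\in U_\eps:=\varphi^{-1}J.
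\]
Using (\ref{model}) and $\Gamma_\alpha/\eps=\varphi^{-H}$, we obtain
\begin{align}
\log Z_\eps(u)&=\varphi^{-H}\int_\R D_{\varphi u}(t)\,dw^\eps_t-\tfrac12\varphi^{-2H}\|D_{\varphi u}\|^2\notag\\
&=W^H_u-\tfrac12k(\varphi u)|u|^{2H}+\varphi^{-H}N_\eps(\varphi u). \label{id}
\end{align}
By continuity, (\ref{id}) holds a.s.\ for all $u\in U_\eps$ at once. Since $N_\eps(0)=0$, the last term satisfies
\begin{equation}
|\varphi^{-H}N_\eps(\varphi u)|\le\varphi^{\beta-H}K_\eps|u|^\beta. \label{rem}
\end{equation}

Along a sequence $\eps_n\to0$ we write the index $n$ in place of $\eps_n$. Every such sequence has a subsequence for which
\begin{equation}
\sum_n\varphi_n^{\beta-H}<\infty\qquad\text{and}\qquad[-1,1]\subset U_n\ \text{ for all }n. \label{seq}
\end{equation}
It therefore suffices to prove (\ref{mle}) and (\ref{be}) along sequences satisfying (\ref{seq}).

\textbf{Proposition 3.} \textit{Assume (\ref{seq}). There are a constant $c>0$ and a random variable $\rho\in\mathcal M$, $\rho\geq1$, such that almost surely $Z_n\to Z$ uniformly on compact sets and}
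\begin{equation}
Z_n(u)\le e^{-c|u|^{2H}}\min_{|v|\le1}Z_n(v)\qquad\textit{for all $n$ and all $u\in U_n$ with $|u|\ge\rho$.} \label{key}
\end{equation}

\textbf{Proof.} Set
\[
c:=\tfrac14\min_Jk,\qquad
M:=\max_Jk+K+\sum_n\varphi_n^{\beta-H}K_n,\qquad
\rho:=(4M/c)^{1/(2H-\beta)}.
\]
Then $c>0$ by Proposition 2, and $\rho\ge1$. The $K_n$ are identically distributed, so (\ref{seq}) and Minkowski's inequality give $M\in\mathcal M$, and hence $\rho\in\mathcal M$. In particular $\varphi_n^{\beta-H}K_n\to0$ a.s. The convergence $Z_n\to Z$ now follows from (\ref{id}), (\ref{rem}) and the continuity of $k$ at $0$.

For $u\in U_n$ and $|v|\le1\le|u|$, relations (\ref{growth}), (\ref{id}) and (\ref{rem}) give
\[
\log Z_n(u)\le2M|u|^\beta-2c|u|^{2H},\qquad \log Z_n(v)\ge-2M.
\]
Thus $\log Z_n(u)-\log Z_n(v)\le4M|u|^\beta-2c|u|^{2H}$, which is at most $-c|u|^{2H}$ when $|u|\ge\rho$. \hfill$\square$

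\textbf{Proof of Theorem 1.} In Steps 1 and 2 we assume (\ref{seq}).

\textbf{Step 1 (the MLE).} The point $\hat u_n:=(\hat\theta_n-\theta)/\varphi_n$ maximises $Z_n$ on $U_n$, so $|\hat u_n|\le\rho$ by (\ref{key}). Since $Z_n\to Z$ uniformly on compact sets, every limit point of $(\hat u_n)$ maximises $Z$. By Proposition 1, $\hat u_n\to\xi_H$ a.s. Dominated convergence with the majorant $\rho^m$ gives (\ref{mle}).

\textbf{Step 2 (the BE).} Extend $p$ by zero outside $\Theta$ and put $p_n(u):=p(\theta+\varphi_nu)/p(\theta)$. Then $p_n\to1$ uniformly on compact sets, and
\begin{equation}
\tilde u_n:=\frac{\tilde\theta_n-\theta}{\varphi_n}=\frac{\int_{U_n}uZ_n(u)p_n(u)\,du}{\int_{U_n}Z_n(u)p_n(u)\,du}. \label{ratio}
\end{equation}
Let $\psi(u):=(1+|u|)e^{-c|u|^{2H}}$, and choose $d>0$ such that $p\le2p(\theta)$ on $[\theta-d,\theta+d]$. Then $p_n(u)\le2$ for $|u|\le d/\varphi_n$, while
\[
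\tau_n:=\int_{|u|>d/\varphi_n}\psi(u)p_n(u)\,du\le\frac1{\varphi_np(\theta)}\sup_{|u|>d/\varphi_n}\psi(u)\longrightarrow0.
\]

On $[-\rho,\rho]$ both integrands in (\ref{ratio}) converge uniformly. For $|u|>\rho$ their absolute values are at most $\psi p_n$, by (\ref{key}) and $Z_n(0)=1$. In this range the part $|u|>d/\varphi_n$ contributes at most $\tau_n$, and on the rest we have the integrable majorant $2\psi$. Hence the two integrals converge to $\int uZ(u)\,du$ and $\int Z(u)\,du$, and $\tilde u_n\to\zeta_H$ a.s.

To dominate $\tilde u_n$, split the numerator of (\ref{ratio}) at $|u|=\rho$ and apply (\ref{key}) to the outer part. The denominator is at least $\min_{|v|\le1}Z_n(v)\cdot\int_{-1}^1p_n(u)\,du$, so the random minimum cancels:
\[
|\tilde u_n|\le\rho+\frac{\int_\R\psi(u)p_n(u)\,du}{\int_{-1}^1p_n(u)\,du}
\le\rho+\frac{2\int_\R\psi(u)\,du+\tau_n}{\int_{-1}^1p_n(u)\,du}\le\rho+C.
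\]
Here $C$ is non-random and does not depend on $n$. Dominated convergence gives (\ref{be}).

\textbf{Step 3 (the lower bound).} Let $\Theta':=\Theta\cap(\theta_0-\delta,\theta_0+\delta)$. Let $\theta^*_\eps$ be the BE for the parameter set $\Theta'$ and the uniform prior. A posterior mean minimises the average quadratic risk, so
\[
\sup_{\theta\in\Theta'}\E_\theta\Big(\frac{\theta_\eps-\theta}{\varphi_\eps}\Big)^2
\ge\frac1{|\Theta'|}\int_{\Theta'}\E_\theta\Big(\frac{\theta^*_\eps-\theta}{\varphi_\eps}\Big)^2d\theta.
\]
By (\ref{be}) with $\Theta'$ in place of $\Theta$, the integrand tends to $\E\zeta_H^2$ for every $\theta\in\Theta'$. Fatou's lemma gives (\ref{lb}). \hfill$\square$

\textbf{Remark 2.} The theorems of \cite{IK} also give convergence that is uniform on compact subsets of $\Theta$, and so does the argument above. The constant in Proposition 2 and the law of $K_\eps$ do not depend on $\theta$, because $r_x-r_y$ depends only on $\theta+x$ and $\theta+y$. The proof of Proposition 2 shows that $k$ is positive and jointly continuous on the compact set $\{(\theta,x):\theta,\theta+x\in[\theta_1,\theta_2]\}$. Proposition 3 and Steps 1 and 2 therefore remain valid when the true value depends on $n$ and converges to a point of $\Theta$, which is the required uniformity. In particular, the BE attains the bound (\ref{lb}) whenever $[\theta_0-\delta,\theta_0+\delta]\subset\Theta$.

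\textbf{Remark 3.} Several ingredients come from earlier work. Brownian rescaling is used in \cite[Lemma 1]{CDK} and in \cite{DKKN} to identify the finite-dimensional limits. The argument for the positivity of $k$ follows \cite[Lemma 2]{CDK}. Step 3 is the classical comparison with a Bayes risk, see \cite{IK} and \cite[Section 2]{CDK}. Bounding the noise by a fraction of the drift plus one random variable is a device used by Kim and Pollard \cite[Lemma 4.1]{KP} to obtain rates of convergence. What we add is the use of the exact identity (\ref{id}) on the whole of $U_\eps$, with an fBm that does not depend on $\eps$, and the relative form of the bound (\ref{key}), which also controls the denominator of the BE.

\medskip

\textbf{4. Conclusions.}

For a pure cusp observed on the whole line, the normalised likelihood ratio has exactly the law of $Z$ at every noise level. The smooth term $h$ and the restriction to $[0,T]$ together form a perturbation that is Lipschitz in the parameter. After rescaling it adds a noise term of order $\varphi_\eps^{\beta-H}|u|^\beta$ and multiplies the drift by the factor $k(\varphi_\eps u)$. The limit distributions, the convergence of moments and the minimax bound then follow from dominated convergence and Fatou's lemma. The same proof covers bounded cusps, jumps and unbounded cusps, with coefficients $a,b$ of either sign.

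\begin{thebibliography}{99}

\bibitem{CDK} Chernoyarov, O., Dachian, S. and Kutoyants, Yu. (2018) On parameter estimation for cusp-type signals. Ann. Inst. Statist. Math., v.70, 39--62. Numbering as in arXiv:1509.02880.

\bibitem{DKKN} Dachian, S., Kordzakhia, N., Kutoyants, Yu. and Novikov, A. (2018) Estimation of cusp location of stochastic processes: a survey. Stat. Inference Stoch. Process., v.21, 345--362. arXiv:1711.03740.

\bibitem{IK75} Ibragimov, I. and Khasminskii, R. (1975) Parameter estimation for a discontinuous signal in white Gaussian noise. Probl. Peredachi Inf., v.11, no. 3, 31--43.

\bibitem{IK} Ibragimov, I. and Khasminskii, R. (1981) Statistical Estimation. Asymptotic Theory. Springer, New York.

\bibitem{KP} Kim, J. and Pollard, D. (1990) Cube root asymptotics. Ann. Statist., v.18, 191--219.

\bibitem{KKNH} Kordzakhia, N., Kutoyants, Yu., Novikov, A. and Hin, L.-Y. (2017) On a representation of fractional Brownian motion and the limit distributions of statistics arising in cusp statistical models. arXiv:1705.01287 (whose numbering we follow). Journal version: On limit distributions of estimators in irregular statistical models and a new representation of fractional Brownian motion. Statist. Probab. Lett., v.139 (2018), 141--151.

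\bibitem{MVN} Mandelbrot, B. and Van Ness, J. (1968) Fractional Brownian motions, fractional noises and applications. SIAM Rev., v.10, 422--437.

\bibitem{Pflug} Pflug, G. (1982) A statistically important Gaussian process. Stochastic Process. Appl., v.13, 45--57.

\bibitem{Pim} Pimentel, L. (2014) On the location of the maximum of a continuous stochastic process. J. Appl. Probab., v.51, 152--161. arXiv:1207.4469.

\bibitem{Rao} Prakasa Rao, B. L. S. (1968) Estimation of the location of the cusp of a continuous density. Ann. Math. Statist., v.39, 76--87.

\bibitem{RY} Revuz, D. and Yor, M. (1999) Continuous Martingales and Brownian Motion, 3rd ed. Springer, Berlin.

\end{thebibliography}

\end{document}
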